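# An Inverse-Square Tradeoff Among Storage, Computation, and Energy for Distributed Computing over a Wireless Star Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the workers of a MapReduce system reach an access point through separate bit pipes, computing each intermediate value $i$ times divides the upload by $i$. We replace the pipes by a coherent Gaussian multiple-access channel and ask how much energy the workers must transmit. The intermediate values are independent and uniform, and the error-free downlink may be used freely for feedback. For equal channel gains and unlimited uplink time, we determine the exact tradeoff among storage, computation and energy, over all file placements and all interactive codes. Replication $i$ divides the energy by $(i+1)^2/4$. The optimum is attained by a feedback code in which the workers jointly refine a point of the plane that none of them knows. A one-round code comes within a factor $9/8$ of it while attaining the minimum download. Under any limit on the uplink time, we determine the minimum energy within a factor $9/\mathrm e$. The main converse holds for arbitrary gains, and is tight for the standard placement when no worker dominates a multicast group.

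## I. Introduction

In MapReduce, nodes compute *intermediate values* (IVs) from their files, exchange them, and reduce them to outputs. Li *et al.* [1] discovered that repeating the map computations creates multicast opportunities that shrink the exchange. This is known as *coded distributed computing* (CDC). Ezzeldin *et al.* [2] and Yan *et al.* [3] then separated the cost of storing a file from the cost of computing its IVs.

Mobile devices usually exchange data through an *access point* (AP). This star network was treated in [4], and Yan, Tang, Tao and Huang [5] found its complete storage–computation–upload–download region. At the corner points of that region, the upload is $\frac1i(1-\frac iK)$ and the download is $\frac1{i+1}(1-\frac iK)$, where $K$ is the number of nodes.

Those results count bits, whereas a device spends energy and time. Nodes that have computed the same IVs can also transmit coherently, which a bit-pipe model cannot express. Coherence competes with multicasting, because a signal that combines more IVs is known to fewer nodes. Feedback from the AP can create further correlation among the transmitters. It is therefore not clear from [5] what redundant computation is worth on a wireless uplink.

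Wireless MapReduce has been studied at high signal-to-noise ratio (SNR) over interference networks [6], [7]. Paris *et al.* [8] minimized energy in a star network with orthogonal uplinks. The closest work is that of Hachem, Niesen and Diggavi [9], who combined beamforming and multicasting gains in a cache-aided interference channel at low SNR. Their transmitters and receivers are distinct nodes, there is no feedback, and they prove optimality within a constant factor for a single transmitter or a single receiver.

*This paper determines the exact storage–computation–energy tradeoff of the star network with an equal-gain coherent Gaussian uplink, when uplink time and downlink use are unrestricted.* The factor $1/i$ of [5] becomes $4/(i+1)^2$, so minimizing uploaded bits can waste an unbounded factor in energy. We also treat limited time, minimum download and unequal gains. The main tool is a lower bound that charges each IV separately and remains valid under arbitrary feedback.

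*Paper Organization:* Section II gives the model and Section III the results. Sections IV and V prove achievability and the converse. Section VI concludes, and two lemmas are proved in the appendices.

*Notations:* We write $[n]=\{1,\dots,n\}$, use $\oplus$ for XOR, and use $|\cdot|$ for cardinality or Euclidean length. Information is measured in nats. For a sequence $(F_p)$, we put $\Delta F_p=F_p-F_{p-1}$.

## II. System Model

There are $K\ge2$ nodes and $N$ files. Node $k$ needs the IVs $v_{k,1},\dots,v_{k,N}$, where $v_{k,n}\in\mathbb F_2^V$ is computed from file $n$. As is standard in CDC converses, the $NK$ IVs are independent and uniform.

1) **Map Phase:** Node $k$ stores a set $\mathcal M_k$ of files and computes a set $\mathcal C_k$ of IVs from them. These sets are chosen in advance. The IV $v_{k,n}$ is called *missing* if node $k$ does not compute it.

2) **Shuffle Phase:** The uplink is used $M$ times, and the AP receives
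$$Y_t=S_t+Z_t,\qquad S_t=\sum_{k=1}^K g_kX_{k,t},\qquad t\in[M].$$
The noises $Z_t$ are independent $\mathcal N(0,1)$ variables, and the gains $g_k>0$ are fixed and known. Put $\gamma_k=g_k^2$ and $\gamma(\mathcal S)=\sum_{k\in\mathcal S}\gamma_k$.

After each use, the AP may broadcast without error a bit string of predetermined length, computed from its observations so far. The input $X_{k,t}$ is any function of $\mathcal C_k$ and the earlier broadcasts. A scheme is *one-round* if the AP broadcasts only after the last use.

3) **Reduce Phase:** Node $k$ estimates its IVs from $\mathcal C_k$ and the broadcasts. The error probability of the scheme is the largest error probability of a node.

**Definition 1 (Loads).** Let $l$ be the number of broadcast bits, and let $\mathcal E=\sum_{k,t}\mathbb E X_{k,t}^2$. The storage, computation, download, time and energy loads are
$$r=\frac{\sum_k|\mathcal M_k|}{N},\quad c=\frac{\sum_k|\mathcal C_k|}{NK},\quad D=\frac{l}{NKV},\quad T=\frac{M}{NKV},\quad E=\frac{\mathcal E}{NKV\ln4}.$$

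Here $\ln 4$ is the minimum energy per bit of a single unit-gain link. Thus an upload $L$, sent with a separate channel code at each node, costs $E=L$ in the limit of long transmission time.

**Definition 2 (Minimum Energy).** A tuple $(r,c,D,T,E)$ with $1\le c\le r<K$ is *achievable* if, for every $\epsilon>0$, some scheme with $V\ge1/\epsilon$ has error probability at most $\epsilon$ and exceeds none of the five loads by more than $\epsilon$. The value $\infty$ means that a load is unconstrained. Let $E^*(r,c,T)$ be the least achievable $E$ with $D=\infty$, and put $E^*(r,c)=E^*(r,c,\infty)$.

We omit $r=K$, where no communication is needed.

## III. Main Results

### A. A Toy Example

Take four nodes with unit gains. Node $k$ needs a packet $U_k$ that the other three have computed. In [5], each node uploads one third of a packet, at a total energy of $4/3$ packet units.

Instead, let nodes 1 and 2 send the same codeword for $U_3\oplus U_4$, each at half amplitude. Together they spend $1/2$ unit. Nodes 3 and 4 send $U_1\oplus U_2$ in the same way, and the AP broadcasts the XOR of the two. The total energy is $1$. For any even number $n$ of nodes, two such teams spend $4/n$, while separate uploads spend $n/(n-1)$.

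With three nodes the teams are unequal, and both methods spend $3/2$. Now regard the packets as integers and form the point $\xi=\sum_kU_k\mathbf a_k$, where the $\mathbf a_k$ are unit vectors in the plane, $60^\circ$ apart. Node $k$ knows the component of $\xi$ orthogonal to $\mathbf a_k$, and the three components add up to $\frac32\xi$. With feedback, the nodes can convey $\xi$ at energy $4/3$, and each then reads its packet from $\xi$.

### B. The Fundamental Tradeoff

The corner points of [5] have storage and computation loads
$$R_i=\Big(i,\ 1+(i-1)\Big(1-\frac iK\Big)\Big),\qquad i\in[K].$$
Call a function $\varphi$ on the positive integers *admissible* if it is nonnegative, nonincreasing and convex. Let $\bar\varphi$ be its piecewise linear interpolation, and let $\tilde\varphi$ be that of $(1-j/K)\varphi(j)$, $j\in[K]$. Define
$$\Lambda_\varphi(r,c)=\max\Big\{\Big(1-\frac rK\Big)\,\bar\varphi\Big(1+\frac{c-1}{1-r/K}\Big),\ \ \tilde\varphi(r)\Big\}.\tag{1}$$
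In this notation, the optimal upload and download of [5] are $L^*=\Lambda_{1/j}$ and $D^*=\Lambda_{1/(j+1)}$.

**Theorem 1.** For unit gains and all $1\le c\le r<K$,
$$E^*(r,c)=\Lambda_{4/(j+1)^2}(r,c).$$
In particular, for $i\in[K-1]$,
$$E^*(R_i)=\frac{4}{(i+1)^2}\Big(1-\frac iK\Big).$$

At $R_i$, the ratio $L^*/E^*$ equals $(i+1)^2/(4i)$, which is unbounded. For fixed $r$ and integer $c$, the minimum energy tends to $4/(c+1)^2$ as $K\to\infty$.

The next theorem accounts for time and download. Put
$$\beta(\rho)=\frac{4^\rho-1}{\rho\ln4},\qquad\beta(0)=1.$$

**Theorem 2.** Assume unit gains and $1\le c\le r<K$.

(a) For every $0<T\le\infty$, with $\rho=D^*(r,c)/T$,
$$\frac{\mathrm e}{8}\,\beta(\rho)\,E^*(r,c)\ \le\ E^*(r,c,T)\ \le\ \frac98\,\beta(\rho)\,E^*(r,c).$$
The upper bound is achieved by one-round schemes.

(b) Every achievable tuple has $D\ge D^*(r,c)$. For $T=\infty$, one-round schemes achieve $D=D^*(r,c)$ together with $E\le\frac98E^*(r,c)$. At $R_i$ with $i$ odd, they achieve $D^*$ and $E^*$ simultaneously.

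Thus the exponential cost of a short uplink is governed by the *download* $D^*$ of [5].

**Theorem 3.** Let the gains be arbitrary.

(a) Let $\mathcal K_{k,n}$ be the set of nodes that compute $v_{k,n}$. Every scheme with $V\ge1/\epsilon$ and error probability at most $\epsilon<1/2$ satisfies
$$E\ \ge\ \frac{1-2\epsilon}{NK}\sum_{v_{k,n}\text{ missing}}\frac{4\gamma_k}{\big(\gamma_k+\gamma(\mathcal K_{k,n})\big)^2}.\tag{2}$$

(b) Fix $i\in[K-1]$ and the map phase for $R_i$ in Section IV-A. Suppose that $\gamma_k\le\gamma(\mathcal S)/2$ whenever $k\in\mathcal S$ and $|\mathcal S|=i+1$. Then the least energy load for this map phase, with $D=T=\infty$, is
$$\frac{1}{K\binom Ki}\sum_{|\mathcal S|=i+1}\frac4{\gamma(\mathcal S)}.\tag{3}$$

The condition in (b) holds, for example, if $\max_k\gamma_k\le i\min_k\gamma_k$.

## IV. Achievability

The following lemma reduces the problem to the corner points. It restates the counting argument of [3], [5] for a general cost $\varphi$, and is proved in Appendix A.

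**Lemma 1.** Let $1\le c\le r<K$.

(a) Suppose that a map phase has loads at most $(r,c)$ and computes every IV somewhere. Let $b_j$ be the number of missing IVs computed at exactly $j$ nodes. Then $\sum_jb_j\varphi(j)\ge NK\Lambda_\varphi(r,c)$ for every admissible $\varphi$.

(b) There are $i\in\{2,\dots,K\}$ and $\theta,\theta'\ge0$ with $\theta+\theta'\le1$ such that
$$\theta R_{i-1}+\theta'R_i+(1-\theta-\theta')R_K=(r,c')\quad\text{for some }c'\le c,$$
and, for every admissible $\varphi$,
$$\Lambda_\varphi(r,c)=\theta\tilde\varphi(i-1)+\theta'\tilde\varphi(i).\tag{4}$$

We split the files in the proportions given by (b), approximating them by rationals if necessary. At $R_K$, every node stores all files and computes its own IVs. It remains to treat $R_i$ for $i\in[K-1]$.

### A. Coded Computing over the Gaussian Uplink

1) *Map Phase:* We use the map phase of [2], [3], [5]. Divide the files into $\binom Ki$ equal batches, indexed by the $i$-subsets $\mathcal T$ of $[K]$. Each node of $\mathcal T$ stores batch $\mathcal T$. From that batch it computes its own IVs and those of the nodes outside $\mathcal T$. The loads are $R_i$.

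The $(i+1)$-subsets $\mathcal S$ are served one after another. Fix one. For $k\in\mathcal S$, let $U_k$ be the packet of IVs that node $k$ needs from batch $\mathcal S\setminus\{k\}$. It has $B=NV/\binom Ki$ bits and is known to every other node of $\mathcal S$. We give two ways to deliver these packets.

2) *Shuffle and Reduce Phases by Polygon Coding:* Put $\Gamma=\gamma(\mathcal S)$ and assume $\gamma_k\le\Gamma/2$ for all $k\in\mathcal S$. The $\gamma_k$ are then the side lengths of a closed, possibly degenerate, planar polygon. Hence there are angles $\alpha_k$ with
$$\sum_{k\in\mathcal S}\gamma_k(\cos2\alpha_k,\ \sin2\alpha_k)=0.$$
Let $\mathbf a_k=(\cos\alpha_k,\sin\alpha_k)^{\mathsf T}$ and $\mathbf P_k=\mathbf I-\mathbf a_k\mathbf a_k^{\mathsf T}$. The double-angle formulas give
$$\sum_{k\in\mathcal S}\gamma_k\mathbf P_k=\frac\Gamma2\,\mathbf I.\tag{5}$$
Read each $U_k$ as an integer in $[0,2^B)$ and set $\xi=\sum_kU_k\mathbf a_k$. Since $\mathbf P_k\mathbf a_k=0$, node $k$ knows $\mathbf P_k\xi$.

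The nodes refine a common estimate $\hat\xi_s$, starting from $\hat\xi_0=0$. Fix $\delta>0$ and put
$$\zeta_s=\xi-\hat\xi_s,\qquad\sigma_s^2=\frac{(i+1)^24^B}{(1+\delta)^s},\qquad\lambda_s=\frac{\sqrt{2\delta}}{\sigma_s}.$$
Step $s=0,1,\dots$ takes two channel uses. Node $k$ sends the vector
$$\frac{2g_k\lambda_s}{\Gamma}\,\mathbf P_k\zeta_s,$$
which it can compute. By (5), the AP receives $\mathbf Y_s=\lambda_s\zeta_s+\mathbf Z_s$. It broadcasts $\mathbf Y_s$, and all nodes update
$$\hat\xi_{s+1}=\hat\xi_s+\frac{\delta}{(1+\delta)\lambda_s}\,\mathbf Y_s.$$
The procedure stops at the first index $s^*$ with $\sigma_{s^*}^2\le1/B$. Node $k$ then rounds
$$\mathbf a_k^{\mathsf T}\Big(\hat\xi_{s^*}-\sum_{k'\ne k}U_{k'}\mathbf a_{k'}\Big)=U_k-\mathbf a_k^{\mathsf T}\zeta_{s^*}$$
to the nearest integer. Quantization of the broadcasts is treated in Section IV-B.

3) *Shuffle and Reduce Phases by Two-Team Coding:* Assume unit gains. Split $\mathcal S$ into teams $\mathcal A,\mathcal A'$ whose sizes differ by at most one. Each team knows the XOR of the packets needed by the other team. It encodes this XOR with a point-to-point Gaussian channel code of rate $\rho>0$ bits per use and power arbitrarily close to $4^\rho-1$. Each member sends the codeword divided by the size of its team. There are two variants, both one-round.

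- *Successive:* The teams transmit in turn. The AP decodes both messages and broadcasts $\bigoplus_{k\in\mathcal S}U_k$ at the end of the uplink phase.
- *Simultaneous:* The teams transmit together. The AP broadcasts its quantized observations at the end of the uplink phase. Each node subtracts its own team's codeword, as in two-way relaying [10], and decodes the other codeword by minimum distance.

In either variant, node $k$ obtains an XOR in which $U_k$ is its only unknown.

**Remark 1.** The refinement step is that of Schalkwijk and Kailath [11]. Ozarow [12] and Kramer [13] extended it to independent transmitters, the latter using Fourier modulation. In polygon coding, identity (5) lets nodes with overlapping knowledge act as one transmitter of $\xi$ with power gain $\Gamma/2$. The AP need not decode any packet.

### B. Performance Analysis

We will use the identity
$$\binom K{i+1}\frac{B}{NKV}=\frac1{i+1}\Big(1-\frac iK\Big).\tag{6}$$

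1) *Polygon Coding:* We have
$$\zeta_{s+1}=\frac{\zeta_s-\delta\mathbf Z_s/\lambda_s}{1+\delta},$$
with $\mathbf Z_s$ independent of $\zeta_s$ and $\mathbb E|\mathbf Z_s|^2=2$. Induction gives $\mathbb E|\zeta_s|^2\le\sigma_s^2$. By Markov's inequality, each node errs with probability at most $4/B$. By (5), the expected energy of step $s$ is
$$\frac{4\lambda_s^2}{\Gamma^2}\sum_k\gamma_k\,\mathbb E|\mathbf P_k\zeta_s|^2=\frac{2\lambda_s^2}{\Gamma}\,\mathbb E|\zeta_s|^2\le\frac{4\delta}\Gamma.$$
The number of steps is $s^*=(1+o(1))B\ln4/\ln(1+\delta)$. Letting $B\to\infty$ and then $\delta\to0$, the group spends energy $4/\Gamma$ in units of $B\ln4$.

To make the downlink finite, replace $\mathbf Y_s$ in the update by $Q(\mathbf Y_s)$, where $Q$ has finite range and $|Q(y)|\le|y|$. Fix $B$ and $\delta$, and let $Q$ tend to the identity uniformly on bounded sets. By induction over the finitely many steps, each $\zeta_s$ converges in mean square to its unquantized version. The bounds on energy and error therefore change arbitrarily little.

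Summing over $\mathcal S$ shows that (3) is achievable. For unit gains, $\Gamma=i+1\ge2$, so the polygon exists. By (6), the energy load is then $\frac4{(i+1)^2}(1-\frac iK)$. With (4), this proves the achievability part of Theorem 1.

2) *Two-Team Coding:* Asymptotically, a codeword has energy $\beta(\rho)B\ln4$. The group spends this amount multiplied by
$$\frac1{|\mathcal A|}+\frac1{|\mathcal A'|}=\frac{i+1}{\lfloor(i+1)^2/4\rfloor}.$$
By (6),
$$E=\frac{\beta(\rho)}{\lfloor(i+1)^2/4\rfloor}\Big(1-\frac iK\Big)\le\frac98\,\beta(\rho)\,\frac4{(i+1)^2}\Big(1-\frac iK\Big),$$
and the factor $9/8$ can be dropped for odd $i$.

The successive variant has $D=\frac1{i+1}(1-\frac iK)$, and we may let $\rho\to0$. The simultaneous variant has $T=\frac1{\rho(i+1)}(1-\frac iK)$. Fine quantization changes its error probability arbitrarily little, because the decision boundaries have probability zero.

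Use the same $\rho$ for both corner points in (4). Together with Theorem 1, whose converse is proved next, this gives the achievability statements of Theorem 2.

**Remark 2 (Feedback Can Be Necessary).** Take unit gains, $K=i+1$, and the map phase above. Consider a one-round scheme, and condition on the IVs that are not missing. Expand the input vectors in the orthogonal Hoeffding decomposition with respect to $U_1,\dots,U_K$, with components indexed by $\mathcal J\subseteq[K]$. Node $k$ has no component with $k\in\mathcal J$. The bound $\ln(1+x)\le x$ and Cauchy–Schwarz give
$$\sum_kI\big(U_k;Y^M\mid U_{[K]\setminus\{k\}}\big)\le\frac12\sum_{\mathcal J}|\mathcal J|\,\mathbb E|S_{\mathcal J}|^2\le\frac{\mathcal E}2\max_{\mathcal J}|\mathcal J|(K-|\mathcal J|).$$
By Fano's inequality, two-team coding is thus optimal among one-round schemes in this case. For even $i$, polygon coding is strictly better.

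## V. Converse

Fix a scheme with finite energy, $V\ge1/\epsilon$ and error probability at most $\epsilon<1/2$. Every IV is then computed somewhere. Put $Y=(Y_1,\dots,Y_M)$ and $h=(1-2\epsilon)V\ln2$.

List the missing IVs as $v_1,\dots,v_m$. If $v_p=v_{k,n}$, set
$$d_p=\gamma_k,\qquad\nu_p=\gamma_k+\gamma(\mathcal K_{k,n}).$$
Choose the order so that $\nu_1\le\dots\le\nu_m$. For $0\le q\le m$, let $\mathcal U_q$ consist of all IVs except $v_1,\dots,v_q$, and define
$$F_q=I(v_1,\dots,v_q;Y\mid\mathcal U_q),\qquad G_q=\sum_k\gamma_k\,I(\mathcal C_k;Y\mid\mathcal U_q).$$
Then $F_0=G_0=0$ and $\Delta F_p=I(v_p;Y\mid\mathcal U_p)$. Independence of the IVs implies that, for disjoint sets of IVs $\mathcal X,\mathcal U,\mathcal U'$,
$$I(\mathcal X;Y\mid\mathcal U)\le I(\mathcal X;Y\mid\mathcal U,\mathcal U').\tag{7}$$

The quantity $G_q$ measures how much of $Y$ the nodes already know. Lemma 2 shows that decoding forces it to be small, and Lemma 3 shows that saving energy forces it to be large. The first is a Shearer-type inequality, related to the converse of [14]. Their combination is in the spirit of dependence balance [15], used in [16] for Gaussian channels with independent private messages.

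### A. Two Inequalities

**Lemma 2.** For every $q$,
$$G_q\le\sum_{p\le q}(\nu_p\Delta F_p-d_ph).$$

*Proof:* Fix $k$. Among $v_1,\dots,v_q$, let $\mathcal H$ be the IVs that node $k$ computes and $\mathcal N$ those that it needs. These sets are disjoint. Apply the chain rule in decreasing order of index, followed by (7):
$$I(\mathcal H,\mathcal N;Y\mid\mathcal U_q)\le\sum_{p:\,v_p\in\mathcal H\cup\mathcal N}\Delta F_p.$$
The left side equals $I(\mathcal C_k;Y\mid\mathcal U_q)+I(\mathcal N;Y\mid\mathcal C_k,\mathcal U_q)$.

The broadcasts are functions of $Y$. By Fano's inequality, each IV in $\mathcal N$ has entropy at most $(1+\epsilon V)\ln2\le2\epsilon V\ln2$ given $(Y,\mathcal C_k)$. The second term is therefore at least $|\mathcal N|h$. Multiply by $\gamma_k$ and sum over $k$. ∎

**Lemma 3.** For all $w_1\ge\dots\ge w_m>0$,
$$\frac{\mathcal E}2\ \ge\ \sum_{p=1}^m\big(2w_p\Delta F_p-w_p^2\Delta G_p\big).$$

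*Proof:* We first express information as squared length. For families of random variables $f=(f_{t,\tau})$, indexed by $t\in[M]$ and $\tau\in[0,1]$, define
$$\langle f,f'\rangle=\frac12\sum_t\int_0^1\mathbb E[f_{t,\tau}f'_{t,\tau}]\,d\tau.$$
Regard $S$ and $X_k$ as families constant in $\tau$, so that $\sum_k\|X_k\|^2=\mathcal E/2$. For a set $\mathcal U$ of IVs, let
$$(\Pi_{\mathcal U}f)_{t,\tau}=\mathbb E\big[f_{t,\tau}\ \big|\ \mathcal U,\ Y^{t-1},\ \sqrt\tau S_t+Z_t\big].$$
These are orthogonal projections whose ranges grow with $\mathcal U$. If $\mathcal U\supseteq\mathcal C_k$, then $\Pi_{\mathcal U}X_k=X_k$.

The I-MMSE identity [17] states that, for square-integrable $W$ and independent $Z\sim\mathcal N(0,1)$,
$$I(W;W+Z)=\frac12\int_0^1\mathbb E\big(W-\mathbb E[W\mid\sqrt\tau W+Z]\big)^2d\tau.$$
Apply it to $S_t$ conditionally on $(\mathcal U,Y^{t-1})$, and sum over $t$. Since $S_t$ is a function of the IVs and $Y^{t-1}$, we get $\|S-\Pi_{\mathcal U}S\|^2=I(\mathcal U_0;Y\mid\mathcal U)$. By Pythagoras,
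$$\|(\Pi_{\mathcal U'}-\Pi_{\mathcal U})S\|^2=I(\mathcal U';Y\mid\mathcal U)\qquad\text{for }\mathcal U\subseteq\mathcal U'.\tag{8}$$

We next split the input of each node according to its own knowledge. For $0\le p\le q$, let $\mathcal U^k_{q,p}$ consist of $\mathcal U_q$ and those of $v_{p+1},\dots,v_q$ that node $k$ computes. Write $\Pi^k_{q,p}$ for the corresponding projection. Note that
$$\mathcal U^k_{q,q}=\mathcal U_q,\qquad\mathcal U^k_{q,0}\supseteq\mathcal C_k,\qquad\mathcal U^k_{q,p}\subseteq\mathcal U_p.$$
Define
$$A(q,p)=\sum_k\|X_k-\Pi^k_{q,p}X_k\|^2,\qquad G(q,p)=\sum_k\gamma_k\|(\Pi^k_{q,0}-\Pi^k_{q,p})S\|^2.$$
Both vanish at $p=0$. Put $A_p=A(p,p)$. We claim that
$$A(q,p)\ge A_p,\qquad G(q,p)\le G_p,\tag{9}$$
with equality when $p=q$.

The first inequality follows from $\mathcal U^k_{q,p}\subseteq\mathcal U_p$. For the second, (8) gives
$$G(q,p)=\sum_k\gamma_k\,I\big(\mathcal C_k\cap\{v_1,\dots,v_p\};Y\mid\mathcal U^k_{q,p}\big),$$
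and (7) lets us enlarge the conditioning to $\mathcal U_p$.

Now fix $q$. For each $k$, the operators $Q^k_p=\Pi^k_{q,p-1}-\Pi^k_{q,p}$, $p\in[q]$, are mutually orthogonal projections, and $X_k-\Pi_{\mathcal U_q}X_k=\sum_pQ^k_pX_k$. Hence
$$\begin{aligned}
2F_q&=2\langle S,\,S-\Pi_{\mathcal U_q}S\rangle=\sum_k\sum_{p\le q}2g_k\langle Q_p^kS,\,Q^k_pX_k\rangle\\
&\le\sum_{p\le q}\sum_k\Big(\frac{\|Q^k_pX_k\|^2}{w_p}+w_p\gamma_k\|Q^k_pS\|^2\Big)\\
&=\sum_{p\le q}\Big(\frac{A(q,p)-A(q,p-1)}{w_p}+w_p\big(G(q,p)-G(q,p-1)\big)\Big).
\end{aligned}$$
For $1\le p<q$, the coefficient of $A(q,p)$ is $1/w_p-1/w_{p+1}\le0$, and that of $G(q,p)$ is $w_p-w_{p+1}\ge0$. So (9) yields
$$2F_q\le\sum_{p\le q}\Big(\frac{\Delta A_p}{w_p}+w_p\Delta G_p\Big).$$
Multiply by $w_q-w_{q+1}\ge0$, with $w_{m+1}=0$, and sum over $q$:
$$2\sum_pw_p\Delta F_p\le A_m+\sum_pw_p^2\Delta G_p.$$
Finally, $A_m\le\mathcal E/2$. ∎

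### B. Proofs of Theorems 3 and 1

Choose $w_p=2/\nu_p$. Summation by parts and Lemma 2 give
$$\sum_pw_p^2\Delta G_p=\sum_q(w_q^2-w_{q+1}^2)G_q\le\sum_pw_p^2(\nu_p\Delta F_p-d_ph).$$
Substitute this into Lemma 3. Since $w_p^2\nu_p=2w_p$, all the terms $\Delta F_p$ cancel, leaving
$$\frac{\mathcal E}2\ge h\sum_p\frac{4d_p}{\nu_p^2}.$$
This is (2).

For the map phase of Section IV-A, every IV served in group $\mathcal S$ has $\nu_p=\gamma(\mathcal S)$. Since $\sum_{k\in\mathcal S}4\gamma_k/\gamma(\mathcal S)^2=4/\gamma(\mathcal S)$, the bound (2) tends to (3) as $\epsilon\to0$. This proves Theorem 3.

For unit gains, an IV computed at $j$ nodes contributes $4/(j+1)^2$ to (2). By Lemma 1(a), every achievable tuple satisfies
$$E+\epsilon\ge(1-2\epsilon)\Lambda_{4/(j+1)^2}(r+\epsilon,c+\epsilon)$$
for all small $\epsilon>0$. Continuity of (1) completes the proof of Theorem 1. ∎

### C. Proof of Theorem 2

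Assume unit gains, so that $d_p=1$. By Lemma 2, the partial sums of $\nu_p\Delta F_p-h$ are nonnegative, and the $q$th is at least $G_q$. Summing by parts against the nonincreasing weights $1/\nu_p$ gives
$$F_q-\frac{G_q}\nu\ \ge\ h\sum_{p\le q}\frac1{\nu_p}\qquad\text{for every }\nu\ge\nu_q.\tag{10}$$

The proof of Lemma 2 uses only independence and decodability. Thus (10) also holds with $Y$ replaced by the broadcast bits, in which case $F_m\le l\ln2$. Taking $q=m$, applying Lemma 1(a) and letting $\epsilon\to0$ gives $D\ge D^*(r,c)$. This completes part (b).

The lower bound in part (a) is immediate for $T=\infty$. For finite $T$ we use the following lemma, proved in Appendix B.

**Lemma 4.** For unit gains, every $q$ and every $\nu>0$,
$$F_q-\frac{G_q}\nu\le\frac M2\ln\Big(1+\frac{\nu\mathcal E}{\mathrm eM}\Big).$$

Take $i$ from Lemma 1(b), and consider the admissible function
$$\psi(j)=\frac{\max\{2i-j,0\}}{i(i+1)}.$$
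On the positive integers, $\psi(j)\le1/(j+1)$, with equality at $j=i-1$ and $j=i$. By (4), $\Lambda_\psi(r,c)=D^*(r,c)$.

Put $\nu=2i$, and let $q$ count the missing IVs with $\nu_p\le2i$. Because $\psi(j)=0$ for $j\ge2i$, the right side of (10) is at least $h\sum_jb_j\psi(j)$. Combine this with Lemmas 1(a) and 4. The bound in Lemma 4 increases with $M$ and $\mathcal E$, so letting $\epsilon\to0$ gives
$$\frac T2\ln\Big(1+\frac{2iE\ln4}{\mathrm eT}\Big)\ge D^*(r,c)\ln2.$$
Equivalently,
$$E\ge\frac{\mathrm e}{2i}\,\beta(\rho)\,D^*(r,c).$$
For $j\in\{i-1,i\}$ we have $\frac4{(j+1)^2}\le\frac4i\cdot\frac1{j+1}$. So (4) and Theorem 1 give $E^*(r,c)\le4D^*(r,c)/i$, and the lower bound follows. ∎

## VI. Conclusion

On an equal-gain coherent Gaussian uplink, with free feedback and unlimited time, replication $i$ reduces the shuffle energy by exactly $(i+1)^2/4$ beyond the local storage gain. No irregular placement, nonlinear code or interactive protocol improves on the resulting tradeoff. We have not determined the exact energy under a finite time limit, or the joint energy–download region at the even corner points. Theorem 2 settles these within energy factors $9/\mathrm e$ and $9/8$, respectively.

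## Appendix A: Proof of Lemma 1

The sequence $(1-j/K)\varphi(j)$ is a product of nonnegative, nonincreasing, convex sequences. Hence $\tilde\varphi$ is nonincreasing and convex.

(a) Put $\mu=\sum_jb_j/(NK)$. Node $k$ computes at most $|\mathcal M_k|$ of its own IVs, so $\mu\ge1-r/K$. Every IV is computed at least once, so $\sum_j(j-1)b_j\le(c-1)NK$. By Jensen's inequality,
$$\frac1{NK}\sum_jb_j\varphi(j)\ge\mu\,\bar\varphi\Big(1+\frac{c-1}\mu\Big).$$
The right side is nondecreasing in $\mu$, which gives the first term of (1).

If a file is stored at $s$ nodes, then at least $K-s$ of its IVs are missing, and each is computed at most $s$ times. The file thus contributes at least $K\tilde\varphi(s)$ to $\sum_jb_j\varphi(j)$. Jensen's inequality over the files gives the second term.

(b) The points $R_1,\dots,R_K$ form a concave polygonal arc from $(1,1)$ to $(K,1)$. If $(r,c)$ lies below the arc, it lies in a triangle $R_{i-1}R_iR_K$, and we take $c'=c$. Otherwise, take the point $(r,c')$ on the arc, with $\theta+\theta'=1$.

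In both cases, the numbers $\mu_1=\theta(1-\frac{i-1}K)$ and $\mu_2=\theta'(1-\frac iK)$ satisfy
$$\mu_1+\mu_2=1-\frac rK,\qquad(i-2)\mu_1+(i-1)\mu_2=c'-1.$$
The right side of (4) therefore equals
$$\Big(1-\frac rK\Big)\bar\varphi\Big(1+\frac{c'-1}{1-r/K}\Big).$$
This is at least the first term of (1), with equality if $c'=c$. Since $\tilde\varphi$ is convex and $\tilde\varphi(K)=0$, the right side of (4) is also at least $\tilde\varphi(r)$, with equality if $\theta+\theta'=1$. One of the two equalities holds, which proves (4). ∎

## Appendix B: Proof of Lemma 4

Fix $t$ and put $P_t=\sum_k\mathbb EX_{k,t}^2$. We may assume $P_t>0$, since otherwise use $t$ contributes nothing. Let
$$f(\tau)=\mathbb E\big(S-\Pi_{\mathcal U_q}S\big)_{t,\tau}^2,\qquad W_k=\big((\Pi^k_{q,0}-\Pi_{\mathcal U_q})S\big)_{t,\tau}.$$
Then $f(\tau)=\sum_k\mathbb E[W_kX_{k,t}]$, so Cauchy–Schwarz gives $\sum_k\mathbb EW_k^2\ge f(\tau)^2/P_t$. Put $x=\nu P_t$. By (8), use $t$ contributes at most
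$$\frac12\int_0^1\Phi\big(1/f(\tau)\big)\,d\tau,\qquad\Phi(z)=\frac1z-\frac1{xz^2},\quad\Phi(\infty)=0,$$
to $F_q-G_q/\nu$.

For $\tau'>\tau$, an observation at SNR $\tau'$ is equivalent to two observations with independent noises, at SNRs $\tau$ and $\tau'-\tau$. Estimating the residual error linearly from the second gives
$$f(\tau')\le\frac{f(\tau)}{1+(\tau'-\tau)f(\tau)}.$$
Thus $1/f$ grows at rate at least one. In particular, the set of $\tau$ for which $1/f(\tau)$ lies in a given bounded interval has measure at most the length of that interval.

On $(0,\infty)$, the function $\Phi$ rises from $-\infty$ to a positive maximum and then decreases to zero. Choose $\lambda>0$ so that $\{\Phi>\lambda\}$ is an interval $(a,a+1)$, and put $u=1+1/a$. Integrating over level sets,
$$\int_0^1\Phi(1/f)\,d\tau\le\lambda+\int_\lambda^\infty\operatorname{length}\{\Phi>y\}\,dy=\int_a^{a+1}\Phi(z)\,dz=\ln u-\frac{(u-1)^2}{xu}.$$

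We claim that the last expression is at most $\ln y_0$, where $y_0=1+x/\mathrm e$. With $\kappa=u/y_0$, the claim reads
$$\frac{(u-1)^2}{u(y_0-1)}\ge\mathrm e\ln\kappa.\tag{11}$$

- If $\kappa\le1$, this is immediate.
- If $1<\kappa<2$, apply the arithmetic–geometric mean inequality to $u-1=(y_0-1)+(\kappa-1)y_0$. The left side of (11) is at least $4(\kappa-1)/\kappa\ge2\sqrt2\,(\kappa-1)/\sqrt\kappa\ge2\sqrt2\ln\kappa$, and $2\sqrt2>\mathrm e$.
- If $\kappa\ge2$, then $(u-1)^2-\kappa u(y_0-1)=u(\kappa-2)+1>0$. The left side of (11) is at least $\kappa\ge\mathrm e\ln\kappa$.

Hence use $t$ contributes at most $\frac12\ln(1+\nu P_t/\mathrm e)$. Sum over $t$, and use concavity together with $\sum_tP_t=\mathcal E$. ∎
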